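Claude

*Autonomous unpublished manuscript*

UDC 519.3

MATHEMATICS

# ON PURE AND RANDOMIZED RULES UNDER INFINITELY MANY PROBABILITY CONSTRAINTS

**Abstract.** For a countable family of Borel probability constraints on Polish spaces, we determine how much reliability can be lost when a randomized decision rule is replaced by a pure one. The worst case is taken over all atomless distributions and all hard constraints, which both rules must obey. The loss equals the supremum of the values of explicit finite games. It is either 0 or at least $3-2\sqrt2$, and a combinatorial criterion decides which. With two decisions it is one of $0,\ 3-2\sqrt2,\ 1/4,\ 1/2$. For a fixed atomless distribution we give an analytic criterion for two-sided approximation of finite lotteries. It implies that every $\ell_2$-strictly singular operator from real $L_q$, $1\le q<\infty$, into a Banach space is narrow.

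Ioffe and Yudin ([1]) solved a nonconvex problem with two probability constraints by sorting the states of nature into nine situations. Formulas of this kind rest on a hidden convexity: if the distribution has no atoms and the constraints are finite in number, randomization gains nothing ([2], [3]). With infinitely many constraints this can fail, even approximately.

Sufficient conditions for approximate purification come from compactness and absolute continuity ([4], [5]), and from uniform approximation of classes of sets ([6], [7]). The closest earlier result known to us is due to van Handel ([7]). He characterized the separable classes that have finite bracketing numbers under every measure by the absence of a Boolean σ-independent sequence. That property suffices for purification but is not necessary.

Here we give a necessary and sufficient condition, and compute the worst-case loss when it fails. As in ([1]), the answer is expressed through a list of situations. The results are stated in 1°–3° and proved in 4°–6°. Section 7° treats a fixed distribution and constraints with values in a Banach space.

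**1°.** Let $\Omega$ and $X$ be nonempty Polish spaces, with $\Omega$ uncountable, and let $T$ be a nonempty countable set. For each $t\in T$ a Borel set $G_t\subset\Omega\times X$ is given, with sections $G_t(\omega)$ and indicator $\varphi_t(\omega,x)$.

Let $p$ be an atomless Borel probability on $\Omega$. Let $D\subset\Omega\times X$ be a Borel set, which describes the hard constraints. A *pure rule* is a Borel map $x(\omega)$ with $x(\omega)\in D(\omega)$ almost surely. A *randomized rule* is a Borel probability kernel $\kappa_\omega$ on $X$ with $\kappa_\omega(D(\omega))=1$ almost surely. Put

$$P_t(x)=P\{x(\omega)\in G_t(\omega)\},\qquad P_t(\kappa)=\int_\Omega\kappa_\omega(G_t(\omega))\,dp .$$

**Problem I.** Given one more Borel set $G_0$ and levels $\alpha_t$, minimize $P\{x(\omega)\in G_0(\omega)\}$ subject to $P_t(x)\ge\alpha_t$ for all $t\in T$.

Whether randomization helps in Problem I is decided by a second problem.

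**Problem II.** Given a randomized rule $\kappa$, minimize over pure rules $x$ the loss

$$\sup_{t\in T}\,[P_t(\kappa)-P_t(x)].\tag{1}$$

Let $\delta(p,D,\kappa)$ be the infimum of (1), and put

$$\Gamma=\sup_{p,D,\kappa}\delta(p,D,\kappa).$$

The number $\Gamma$ depends only on the family $\{G_t\}$. Taking a graph for $D$ shows that $\Gamma\ge0$.

An uncountable family is covered too, provided it has a countable subfamily whose sequential pointwise limits include all the $\varphi_t$. By dominated convergence, passing to that subfamily does not change (1).

**2°.** A *pair* consists of a Cantor set $K\subset\Omega$ and two continuous maps $x,x':K\to X$. For a pair put

$$d_t(\omega)=\varphi_t(\omega,x(\omega))-\varphi_t(\omega,x'(\omega)),\qquad\omega\in K .$$

Call a nonempty set $B\subset\{-1,0,1\}$ *free* if every continuous map $K\to B$ coincides with some $d_t$. Every pair is in exactly one of the following situations.

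(1) $\{-1,1\}$ is free.

(2) Situation (1) fails, and both $\{0,1\}$ and $\{-1,0\}$ are free.

(3) Situations (1) and (2) fail, and either $\{0,1\}$ and $\{-1\}$ are free, or $\{-1,0\}$ and $\{1\}$ are free.

(4) None of the above holds.

Assign to these situations, in order, the numbers

$$\tfrac12,\qquad\tfrac14,\qquad3-2\sqrt2,\qquad0.\tag{2}$$

**Theorem 1.** *Let $X=\{1,2\}$. Then $\Gamma$ is the greatest of the numbers (2) whose situation occurs for the constant pair $x=1$, $x'=2$ on some Cantor set.*

All four values occur. Let $\Omega$ be the Cantor set and let $U$ range over its clopen subsets.

- The sets $(U\times\{1\})\cup((\Omega\setminus U)\times\{2\})$ give $\Gamma=1/2$.
- The sets $U\times\{1\}$ and $U\times\{2\}$ give $\Gamma=1/4$.
- The sets $U\times\{1\}$ together with the single set $\Omega\times\{2\}$ give $\Gamma=3-2\sqrt2$.
- The sets $U\times\{1\}$ alone give $\Gamma=0$.

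The last family contains a Boolean σ-independent sequence and is nevertheless purifiable. One added constraint destroys this.

Pairs also decide the question for an arbitrary decision space and arbitrary randomized rules.

**Theorem 2.** *Let $X$ be any Polish space. If every pair is in situation (4), then $\Gamma=0$. Otherwise $\Gamma\ge3-2\sqrt2$.*

Thus a family for which the loss never exceeds $0.17$ can always be purified with arbitrarily small loss.

Following ([1]), call a sequence of rules $x_n$ *nearly admissible* in Problem I if

$$\varlimsup_{n}\ \sup_t\,[\alpha_t-P_t(x_n)]\le0 .$$

Let $S$ be the infimum of the lower limit of the objective over such sequences of pure rules. Let $S_r$ be the same infimum for randomized rules. The infimum of the empty set is $+\infty$.

**Corollary 1.** *Adjoin the complement of $G_0$ to the family $\{G_t\}$. Then $S=S_r$ for all $p$, $D$ and $(\alpha_t)$ if and only if every pair is in situation (4) for the enlarged family.*

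Indeed, if $\Gamma=0$ for the enlarged family, replace the $n$-th randomized rule by a pure one with loss at most $1/n$. If instead $\delta=\delta(p,D,\kappa)>0$, take $\alpha_t=P_t(\kappa)$. Along a nearly admissible pure sequence the loss must eventually fall on the objective, so $S\ge S_r+\delta$.

**3°.** A *frame of size $k$* consists of a Cantor set $K\subset\Omega$ and continuous maps $x_1,\dots,x_k:K\to X$. The *pattern* of the constraint $t$ is the map

$$K\ni\omega\mapsto\big(\varphi_t(\omega,x_1(\omega)),\dots,\varphi_t(\omega,x_k(\omega))\big)\in\{0,1\}^k .$$

A nonempty set $\Sigma\subset\{0,1\}^k$ is *free* if every continuous map $K\to\Sigma$ is the pattern of some constraint. The *situation* of the frame is the collection of its free sets.

For a nonempty collection $\mathcal P$ of nonempty subsets of $\{0,1\}^k$ define

$$v(\mathcal P)=\max_{q}\ \min_{w}\ \max_{\Sigma\in\mathcal P}\ \sum_{i=1}^kw_i\max_{a\in\Sigma}\,(q\cdot a-a_i),\tag{3}$$

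where $q$ and $w$ range over probability vectors in $R^k$. Enlarging $\mathcal P$ cannot decrease $v(\mathcal P)$.

**Theorem 3.** *$\Gamma$ is the supremum of $v(\mathcal P)$ over the nonempty situations $\mathcal P$ of all frames of all sizes.*

In particular, the worst case is approached by lotteries among finitely many decisions.

For infinite $X$ the hard constraints in the definition of $\Gamma$ matter. Take $\Omega=X=[0,1]$ and the sets $\Omega\times U$, where $U$ is a finite union of rational intervals. If $D=\Omega\times X$, a pure rule can reproduce the distribution of any randomized decision, and nothing is lost. Yet the pair $x=\omega$, $x'=1-\omega$ on a Cantor subset of $(0,1/3)$ is in situation (1).

**4°.** We need two lemmas. They adapt the weak-limit and tree constructions of ([6], [7], [8]) to sets of patterns and to frames.

Fix $p$, $D$, $\kappa$. Choose a Borel map $\xi:\Omega\times[0,1]\to X$ such that $\xi(\omega,u)$ has distribution $\kappa_\omega$ when $u$ is uniform. Fix $k$. Let $Z_k=\Omega\times[0,1]^k$, and let $\mu$ be the product of $p$ and Lebesgue measure. For $y=(\omega,u_1,\dots,u_k)$ put

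$$a_t(y)=\big(\varphi_t(\omega,\xi(\omega,u_i))\big)_{i=1}^k .$$

A Borel set of positive measure will be called *positive*. Let $\Sigma\subset\{0,1\}^k$ be nonempty. A positive set $E\subset Z_k$ is *$\Sigma$-rich* if it has the following property: for any finitely many positive sets $E_1,\dots,E_m\subset E$, there is one $t$ such that

$$\mu(E_j\cap\{a_t=a\})>0\quad\text{for all }j\le m\text{ and all }a\in\Sigma .$$

Positive subsets of a $\Sigma$-rich set are $\Sigma$-rich. Choose a countable union $Z(\Sigma)$ of $\Sigma$-rich sets having the greatest possible measure, with $Z(\Sigma)=\emptyset$ if there are none. It contains every $\Sigma$-rich set up to a null set. Define

$$\mathcal P(y)=\{\Sigma:\ y\in Z(\Sigma)\}.$$

A positive set of the form $\{a_t=a\}$ is $\{a\}$-rich. Hence $\mathcal P(y)$ is nonempty almost everywhere.

For a finite Borel partition $\mathcal R$ of $Z_k$, let $\Sigma_t(y)$ be the essential range of $a_t$ on the cell containing $y$. This is the set of values taken on positive subsets of that cell.

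**Lemma 1.** *For every $\varepsilon>0$ there is a partition $\mathcal R$ such that*

$$\mu\{y:\Sigma_t(y)\notin\mathcal P(y)\}\le\varepsilon\quad\text{for all }t\in T .$$

*Proof.* For nonempty $\Sigma$ put

$$E(\Sigma,\mathcal R,t)=\{y\notin Z(\Sigma):\ \Sigma\subset\Sigma_t(y)\}.$$

Up to a null set, the set in the lemma is covered by these finitely many sets. They decrease when $\mathcal R$ is refined. So it suffices to fix $\Sigma$ and $\eta>0$, and to find $\mathcal R$ with $\mu(E(\Sigma,\mathcal R,t))\le\eta$ for all $t$.

Suppose this is impossible. For each $\mathcal R$ choose $t_{\mathcal R}$ such that $E_{\mathcal R}=E(\Sigma,\mathcal R,t_{\mathcal R})$ has measure greater than $\eta$. Direct the partitions by refinement. The indicators of the sets $E_{\mathcal R}$ have a weak cluster point $\psi$ in $L_2(\mu)$. It satisfies $\psi\ge0$ and $\int\psi\,d\mu\ge\eta$, and it vanishes almost everywhere on $Z(\Sigma)$. Thus $E=\{\psi>0\}\setminus Z(\Sigma)$ is positive.

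Let $E_1,\dots,E_m$ be positive subsets of $E$. Then $\int_{E_j}\psi\,d\mu>0$ for each $j$. Hence there is a partition $\mathcal R$ in which every $E_j$ is a union of cells and $\mu(E_{\mathcal R}\cap E_j)>0$ for every $j$. Each $E_j$ then contains a positive cell on which the essential range of $a_{t_{\mathcal R}}$ includes $\Sigma$. So $E$ is $\Sigma$-rich, which contradicts the choice of $Z(\Sigma)$. ∎

**Lemma 2.** *If $\mu\{y:\mathcal P(y)=\mathcal P\}>0$, there is a frame of size $k$ in which all members of $\mathcal P$ are free.*

*Proof.* Intersect the given set successively with one suitable $\Sigma$-rich set for each $\Sigma\in\mathcal P$. This gives a positive set $E$ that is $\Sigma$-rich for all $\Sigma\in\mathcal P$. By Lusin's theorem we may take $E$ compact, with all the maps $y\mapsto\xi(\omega,u_i)$ continuous on it.

We construct, at stage $n$, positive compact sets $E_1,\dots,E_{2^n}\subset E$ whose projections to $\Omega$ are disjoint. Stage 0 consists of $E$ alone. Each later stage has two steps.

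*Splitting.* In each set of the preceding stage choose two positive compact subsets, of diameter at most $2^{-n}$, with disjoint projections. This is possible because the restriction of $\mu$ to a positive set has an atomless projection to $\Omega$.

*Realizing patterns.* Go through all $\Sigma\in\mathcal P$ and all maps $\sigma:\{1,\dots,2^n\}\to\Sigma$. For each of them, richness gives a $t$ such that all the current sets $E_j\cap\{a_t=\sigma(j)\}$ are positive. Replace each $E_j$ by a positive compact subset of this intersection. There are finitely many such replacements, and each preserves what the earlier ones achieved.

The intersection over $n$ of the unions at stage $n$ is a Cantor set $C\subset Z_k$. Projection to $\Omega$ is injective on $C$, so it is a homeomorphism onto a Cantor set $K$. Write its inverse as $\omega\mapsto(\omega,u_1(\omega),\dots,u_k(\omega))$, and put $x_i(\omega)=\xi(\omega,u_i(\omega))$. These maps are continuous.

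A continuous map $K\to\Sigma$ is constant on the pieces of some stage. By the second step it is the pattern of some constraint. ∎

**5°.** *Proof of Theorem 3.* Let $V$ be the supremum in the theorem.

*The inequality $\Gamma\ge V$.* Take a frame with nonempty situation $\mathcal P$, and a vector $q$ attaining the maximum in (3). Let $p$ be any atomless probability on $K$. Let $D$ be the union of the graphs of the $x_i$, and let $\kappa$ choose $x_i(\omega)$ with probability $q_i$.

A pure rule has the form $x_{I(\omega)}(\omega)$ almost surely, with $I$ Borel. Changing $I$ on a set of measure less than $\varepsilon$, we can make it continuous. This changes (1) by at most $\varepsilon$.

Let $w$ be the distribution of the new $I$. Choose $\Sigma\in\mathcal P$ for which the sum in (3) is at least $v(\mathcal P)$. For each $i$ let $a^{(i)}\in\Sigma$ maximize $q\cdot a-a_i$. The map $\omega\mapsto a^{(I(\omega))}$ is continuous, so it is the pattern of some $t$. For this $t$,

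$$P_t(\kappa)-P_t(x_I)=\sum_iw_i\big(q\cdot a^{(i)}-a^{(i)}_i\big)\ge v(\mathcal P).$$

Hence $\delta(p,D,\kappa)\ge v(\mathcal P)$.

*The inequality $\Gamma\le V$.* Fix $p$, $D$, $\kappa$, a number $\gamma<\delta(p,D,\kappa)$, and $\varepsilon>0$. Choose $k\ge1/\varepsilon$ such that

$$ke^{-2(k-1)\varepsilon^2}\le\varepsilon/2,$$

and use the notation of 4°. Write $\bar a$ for the mean of the coordinates of $a$.

For almost every $y$, let $w(y)$ attain the minimum in (3) for the collection $\mathcal P(y)$ and the uniform vector $q$. We choose it to depend only on $\mathcal P(y)$. By Lemma 2, $v(\mathcal P(y))\le V$ almost everywhere.

Take $\mathcal R$ from Lemma 1 and put

$$h_{t,i}(y)=\max_{a\in\Sigma_t(y)}(\bar a-a_i).$$

This function is constant on each positive cell of $\mathcal R$. Whenever $\Sigma_t(y)\in\mathcal P(y)$, we have $\sum_iw_i(y)h_{t,i}(y)\le v(\mathcal P(y))$. All these quantities lie in $[-1,1]$, so

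$$\int\sum_iw_i(y)\,h_{t,i}(y)\,d\mu\le V+2\varepsilon\quad\text{for all }t.\tag{4}$$

The rest of the proof compares (4) with the loss of a pure rule. Let $Z=\Omega\times[0,1]$, with the product measure $\pi$. For $z=(\omega,u)$ put

$$\ell_t(z)=\kappa_\omega(G_t(\omega))-\varphi_t(\omega,\xi(z)).$$

a) *A partition of $Z$.* Fix $i$. Given $(\omega,u_i)=z$, choose the other $k-1$ coordinates of $y$ independently and uniformly. Let $\rho_i(z)$ be the resulting distribution of the cell of $\mathcal R$ that contains $y$. This is a Borel map into a finite-dimensional simplex.

Choose a finite Borel partition $\mathcal Q$ of $Z$ such that, for every $i$, the values of $\rho_i$ on any one cell differ by at most $\varepsilon/(2k)$ in the $\ell_1$ norm. On each positive cell of $\mathcal Q$, let $L_t$ be the essential supremum of $\ell_t$ over that cell. Put $L_t=-1$ on the null cells.

We claim that for all $t$ and $i$,

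$$\mu\{y:\ h_{t,i}(y)<L_t(\omega,u_i)-3\varepsilon\}\le\varepsilon/k.\tag{5}$$

Fix a positive cell $Q$ of $\mathcal Q$, and let $L$ be the value of $L_t$ on it. Call a cell of $\mathcal R$ *bad* if it is null or if $h_{t,i}<L-3\varepsilon$ on it.

We have $a_t(y)\in\Sigma_t(y)$ almost everywhere. By Fubini's theorem there is a point $z=(\omega,u)\in Q$ with $\ell_t(z)>L-\varepsilon$ such that this inclusion holds almost surely given $(\omega,u_i)=z$.

Under this conditioning, the other $k-1$ coordinates of $a_t(y)$ are independent, each with mean $\kappa_\omega(G_t(\omega))$. By Hoeffding's inequality and $k\ge1/\varepsilon$, with probability at least $1-e^{-2(k-1)\varepsilon^2}$ we have

$$\overline{a_t(y)}\ge\kappa_\omega(G_t(\omega))-2\varepsilon .$$

On this event $h_{t,i}(y)\ge\ell_t(z)-2\varepsilon>L-3\varepsilon$ almost surely. So $\rho_i(z)$ gives the bad cells mass at most $\varepsilon/(2k)$.

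By the choice of $\mathcal Q$, the distribution $\rho_i(z')$ gives them mass at most $\varepsilon/k$ for every $z'\in Q$. Integrating over $Q$ and summing over the cells proves (5).

b) *A pure rule.* Define a probability measure $\nu$ on $Z$ by

$$\nu(E)=\int\sum_iw_i(y)\,\mathbf 1_E(\omega,u_i)\,d\mu .$$

Its projection to $\Omega$ is $p$, and $\nu\le k\pi$.

Since $T$ is countable, there is a Borel set $Z^0\subset Z$ of full measure on which $\ell_t\le L_t$ for all $t$ and $\xi(\omega,u)\in D(\omega)$. Let $c_Q(\omega)$ be the conditional $\nu$-probability of the cell $Q$ given $\omega$.

Divide $\Omega$ into finitely many Borel parts $H$ according to the set $\{Q:c_Q(\omega)>0\}$. Since $p$ is atomless, each $H$ splits into pieces of measures $\int_Hc_Q\,dp$, one for each $Q$ in that set. Collecting the pieces gives a partition $\{\Omega_Q\}$ of $\Omega$ with

$$p(\Omega_Q)=\nu(Q),\qquad c_Q>0\ \text{ almost everywhere on }\Omega_Q .$$

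Because $\nu\ll\pi$, the section of $Q\cap Z^0$ has positive length for almost every $\omega\in\Omega_Q$. A Borel set has a Borel selector over the points where its section has positive length ([9], §18). So there is a Borel function $u(\omega)$ with $(\omega,u(\omega))\in Q\cap Z^0$ for almost every $\omega\in\Omega_Q$.

Then $x(\omega)=\xi(\omega,u(\omega))$ is a pure rule, and for every $t$,

$$P_t(\kappa)-P_t(x)=\int\ell_t(\omega,u(\omega))\,dp\le\int L_t\,d\nu=\int\sum_iw_i(y)L_t(\omega,u_i)\,d\mu.\tag{6}$$

c) *Conclusion.* By (5), outside a set of measure $\varepsilon$ we have $L_t(\omega,u_i)\le h_{t,i}(y)+3\varepsilon$ for all $i$ at once. On the exceptional set the difference is at most 2. Together with (4), this bounds (6) by $V+7\varepsilon$ for every $t$.

Hence $\gamma<V+7\varepsilon$. Since $\gamma$ and $\varepsilon$ were arbitrary, $\delta(p,D,\kappa)\le V$. ∎

**6°.** *The value of a pair.* Let a lottery choose $x$ with probability $q$ and $x'$ with probability $1-q$. The loss at $\omega$ is $-(1-q)d_t(\omega)$ if the pure rule chooses $x$, and $q\,d_t(\omega)$ if it chooses $x'$. If the pure rule chooses $x$ on a set of measure $w$, the analogue of the sum in (3) is

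$$F_B(q,w)=(1-w)\,q\max B-w\,(1-q)\min B .$$

The first argument of 5°, applied to the functions $d_t$, gives

$$\Gamma\ge\max_q\ \min_w\ \max_{B\text{ free}}F_B(q,w)\tag{7}$$

for every pair that has a free set. We evaluate the right side in each situation.

In situation (1), the function $F_{\{-1,1\}}=(1-w)q+w(1-q)$ dominates every $F_B$. The value is $\max_q\min(q,1-q)=1/2$.

In situation (2), the inner maximum is $\max\{(1-w)q,\ w(1-q)\}$. Its minimum is $q(1-q)$, attained at $w=q$. The value is $1/4$.

In situation (3), by symmetry we may suppose that $\{0,1\}$ and $\{-1\}$ are free. The inner maximum is $\max\{(1-w)q,\ w-q\}$. Its minimum is attained at $w=2q/(1+q)$ and equals $q(1-q)/(1+q)$. This is greatest at $q=\sqrt2-1$, where it equals $3-2\sqrt2$.

In situation (4), either all free sets are singletons, or no free set contains $-1$, or no free set contains $1$. The choices $w=q$, $w=1$, $w=0$, respectively, show that the value is at most 0.

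*Proof of Theorem 1.* The lower bound follows from (7) and $\Gamma\ge0$.

For the upper bound take any frame, and restrict it to a nonempty clopen subset of $K$ on which all the $x_i$ are constant. Free sets remain free. If all the $x_i$ are equal, then $q\cdot a-a_i=0$ for every pattern value $a$, and (3) vanishes.

Otherwise choose indices $i,j$ with $x_i=1$ and $x_j=2$. Coordinates of a pattern that correspond to the same decision are equal. For every free $\Sigma$, the set $B=\{a_i-a_j:a\in\Sigma\}$ is free for the constant pair. The sum in (3) equals $F_B(q,w)$, where $q$ and $w$ now denote the total weights of the decision 1. So (3) does not exceed the number (2) belonging to this pair. Theorem 3 completes the proof. ∎

*Proof of Theorem 2.* If some pair is in situation (1), (2) or (3), then (7) gives $\Gamma\ge3-2\sqrt2$.

Suppose all pairs are in situation (4), and take a frame with nonempty situation $\mathcal P$. Write $i\succeq j$ if $a_i\ge a_j$ for every $a$ in every $\Sigma\in\mathcal P$. This is a preorder.

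We claim that if $i$ and $j$ are incomparable, then $a_i-a_j$ is constant on each $\Sigma\in\mathcal P$. Incomparability gives pattern values with $a_i-a_j=1$ and with $a_i-a_j=-1$. Hence $\{1\}$ and $\{-1\}$ are free for the pair $(x_i,x_j)$. If $a_i-a_j$ took two values on some $\Sigma$, one of the sets $\{-1,1\}$, $\{0,1\}$, $\{-1,0\}$ would be free for this pair as well. The pair would then be in situation (1), (2) or (3). This proves the claim.

Choose one index from each maximal class of the preorder, and call the set of chosen indices $I_0$. Its elements are pairwise incomparable. Given $q$, move each mass $q_j$ to an index $i\in I_0$ with $i\succeq j$. The resulting vector $w$ satisfies $q\cdot a\le w\cdot a$ on every $\Sigma\in\mathcal P$.

By the claim, for $i\in I_0$ the quantity $w\cdot a-a_i$ is constant on $\Sigma$. Therefore, for any $a^0\in\Sigma$,

$$\sum_iw_i\max_{a\in\Sigma}(q\cdot a-a_i)\le\sum_iw_i\,(w\cdot a^0-a^0_i)=0 .$$

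Thus $v(\mathcal P)\le0$, and Theorem 3 gives $\Gamma=0$. ∎

**7°.** Now let the atomless measure $p$ be fixed. We consider two-sided approximation and allow the constraints to take values in a Banach space $Y$, as the expectation constraints of ([1]) do. All spaces are real.

Let $A:L_\infty(p)\to Y$ be a linear operator such that $Af_n\to0$ whenever $f_n$ is bounded and tends to zero in measure. This holds, for example, if $A$ is bounded on some $L_q(p)$ with $q<\infty$. A function $u$ with $|u|\le1$ describes a lottery between two decisions, and a function $s$ with $|s|=1$ describes a pure rule.

**Theorem 4.** *Exactly one of the following statements holds.*

*a) For every $u$ with $|u|\le1$ and every $\varepsilon>0$, there is an $s$ with $|s|=1$ such that $s=u$ on $\{|u|=1\}$ and $\|A(s-u)\|<\varepsilon$.*

*b) There are a set $B$ with $p(B)>0$ and a number $c>0$ such that*

$$\|Af\|\ge c\int f^2\,dp\quad\text{for all }f\text{ supported on }B\text{ with }|f|\le1.\tag{8}$$

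This is an approximate counterpart of the theorem of Kingman–Robertson and Knowles ([10], [11]). There the obstruction to exact purification is injectivity of $A$ on some $L_\infty(B)$.

*Proof.* If b) holds, take $u=\mathbf 1_{\Omega\setminus B}$. Then (8) gives $\|A(s-u)\|\ge c\,p(B)$ for every permitted $s$, so a) fails.

Suppose b) fails. Fix $u$ and $C>0$. Let $\mathcal U$ be the set of functions $g$ with $|g|\le1$ and $g=u$ on $\{|u|=1\}$. It is closed in $L_2(p)$. The functional

$$J(g)=\int g^2\,dp-C\|A(g-u)\|$$

is continuous and bounded on $\mathcal U$, and $J(u)\ge0$.

We use the Borwein–Preiss variational principle ([12]) in the following form. For a continuous function $J$, bounded above on a nonempty closed subset $\mathcal U$ of a Hilbert space, there are a convergent sequence $g_n$, weights $\lambda_n\ge0$ with sum 1, and a point $s\in\mathcal U$ with two properties. First, $J(s)>\sup J-1$. Second, $s$ maximizes

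$$J(g)-\tfrac12\sum_n\lambda_n\|g-g_n\|_2^2$$

over $\mathcal U$.

The first property gives $\|A(s-u)\|\le2/C$. It remains to show that $|s|=1$.

Suppose $s\pm h\in\mathcal U$. Average the two inequalities that compare $s$ with $s+h$ and with $s-h$. The terms linear in $h$ cancel, and the triangle inequality gives

$$\tfrac12\int h^2\,dp\le C\|Ah\|.$$

If $B=\{|s|\le1-\eta\}$ had positive measure for some $\eta>0$, we could take $h=\eta f$ for any $f$ as in (8). This would give (8) with $c=\eta/(2C)$, contrary to assumption. So $|s|=1$ almost everywhere. Since $C$ is arbitrary, a) follows. ∎

For two Borel maps $x,x':\Omega\to X$, define $d_t$ on $\Omega$ as in 2°, and put

$$A_{x,x'}f=\Big(\int f\,d_t\,dp\Big)_{t\in T}\in\ell_\infty(T).$$

This operator is bounded on $L_1(p)$.

**Corollary 2.** *For fixed $p$ the following are equivalent.*

*(i) For every lottery, with constant probabilities, among finitely many Borel maps $\Omega\to X$, and for every $\varepsilon>0$, some Borel selection from these maps reproduces all the numbers $P_t$ to within $\varepsilon$.*

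*(ii) No operator $A_{x,x'}$ satisfies b).*

If (ii) holds, merge the maps two at a time, using a) with constant $u$. Conversely, suppose (8) holds for $A_{x,x'}$. Redefine $x'=x$ outside $B$. Every selection from $x$ and $x'$ then differs from their fair lottery by at least $c\,p(B)/2$ in $\ell_\infty(T)$.

An operator $A:L_q(p)\to Y$ is called *narrow* if, for every measurable $B$ and every $\varepsilon>0$, there is an $s$ with $s^2=\mathbf 1_B$, $\int s\,dp=0$ and $\|As\|<\varepsilon$. It is *$\ell_2$-strictly singular* if it is not bounded below on any subspace isomorphic to $\ell_2$.

Plichko and Popov ([13]) asked whether the second property implies the first. This was proved in ([14]) for $1<q<\infty$ when $Y$ has an unconditional basis. Lyapunov's theorem for $c_0$ and for $\ell_r$, $r\ne2$, is treated in ([15]). We know of no earlier proof for arbitrary $Y$.

**Theorem 5.** *Let $1\le q<\infty$ and let $Y$ be any Banach space. Every bounded $\ell_2$-strictly singular operator $A:L_q(p)\to Y$ is narrow.*

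*Proof.* Apply Theorem 4 to the operator $f\mapsto(Af,\int f\,dp)$.

Suppose a) holds. Taking $u=\mathbf 1_{\Omega\setminus B}$ gives a function $s$ with $s^2=\mathbf 1_B$ for which $\|As\|$ and $|\int s\,dp|$ are arbitrarily small. Changing its sign on a set of measure $\frac12|\int s\,dp|$ makes the integral zero. This alters $As$ arbitrarily little. So $A$ is narrow.

Suppose b) holds on a set $B$. Let $r_1,r_2,\dots$ be supported on $B$ and be independent symmetric signs with respect to $p$ conditioned on $B$. By Khinchin's inequality they span a copy of $\ell_2$ in $L_q$.

Take a finite sum $g=\sum\beta_nr_n$ with $\sum\beta_n^2=1$, and put $g_M=g\,\mathbf 1_{\{|g|\le M\}}$. By symmetry, $\int g_M\,dp=0$. Khinchin's inequality and the bound $p\{|g|>M\}\le2e^{-M^2/2}$ give, for all large $M$ and uniformly in $\beta$,

$$\int g_M^2\,dp\ge\frac{p(B)}2,\qquad\|g-g_M\|_q\le C_q\,e^{-M^2/(4q)} .$$

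Applying (8) to $g_M/M$, we obtain

$$\|Ag\|\ge\frac{c\,p(B)}{2M}-\|A\|\,C_q\,e^{-M^2/(4q)} .$$

For sufficiently large $M$ the right side is a positive number independent of $\beta$. So $A$ is bounded below on a copy of $\ell_2$, which contradicts the hypothesis. ∎
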